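# Faster Newton and tensor methods without memory for convex optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex optimization, Newton's method, memory, linesearch, evaluation complexity

### Abstract

We ask how much a Newton-like method loses by forgetting its past when it minimizes a convex function on $\mathbf R^n$ that has a minimizer. We present a linesearch algorithm that passes nothing but the current iterate from one iteration to the next. If the Hessian is Lipschitz continuous, both the optimality gap and the gradient norm are $O(k^{-5/2})$ after $k$ iterations. The best rate previously known to us for such methods is $O(k^{-2})$.

The same algorithm needs only gradients and Hessians and no problem constants. It attains $O(k^{-4})$ if the third derivative is Lipschitz continuous. On $M$-quasi-self-concordant functions, starting at distance $R$ from a minimizer, it reaches accuracy $\epsilon$ in $O((1+MR)^{2/3}\log(1/\epsilon))$ iterations.

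A variant that uses derivatives up to order $p$, and the Lipschitz constant of the last one, attains $O(k^{-(3p-1)/2})$. This is one power of $k$ away from the optimal rate of methods with unlimited memory.

The number of evaluations per iteration is polylogarithmic in $1/\epsilon$ and the problem constants. We show that the exponent $5/2$ is exact for the version with plain Newton corrections. We prove no lower bound for memoryless methods in general.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbf R^n} f(x),$$
where $f$ is convex and twice continuously differentiable, with gradient $g(x)$ and Hessian $H(x)$. We call an algorithm *memoryless* if $x_{k+1}$ is computed from $x_k$ by a procedure that is the same at every iteration and receives nothing else: no counter, no earlier steplength, and no stored vector or model. Like any linesearch, the procedure may examine trial points. The notion is only meaningful if these are few, and ours will be polylogarithmic in number.

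Gould, Lucidi, Roma and Toint (1998) argued that memoryless Newton iterations are short-sighted when the Taylor model changes quickly from point to point. They proposed to average past models and proved that the resulting algorithm converges globally. Their work raises a quantitative question: how much is lost by forgetting?

For convex functions, the complexity theory developed since then suggests a large loss. If the Hessian is Lipschitz continuous, regularized Newton methods reduce the optimality gap at the rate $k^{-2}$ (Nesterov and Polyak, 2006, Mishchenko, 2023). The rate is $k^{-3}$ if the third derivative is Lipschitz continuous (Doikov, Mishchenko and Nesterov, 2024), and $k^{-p}$ for tensor methods of order $p$ (Nesterov, 2021a). Related rates for damped Newton steps, under conditions in local norms, are given by Hanzely, Abdukhakimov and Takáč (2024).

All faster methods known to us carry an auxiliary vector or model between iterations. This holds for the $k^{-(p+1)}$ methods of Nesterov (2008, 2021a). It also holds for the $k^{-(3p+1)/2}$ methods of Monteiro and Svaiter (2013), Nesterov (2021b), Kovalev and Gasnikov (2022) and Carmon et al. (2022), whose rate is optimal in high dimension (Arjevani, Shamir and Shiff, 2019). Quasi-self-concordant functions (Bach, 2010), which include the logistic and softmax losses, show a similar gap. Simple Newton methods need a number of iterations linear in $MD$, where $D$ is the diameter of a level set (Doikov, 2023), and methods with memory reduce the exponent to $2/3$ (Carmon et al., 2020, Doikov, 2023).

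We show that much of this gap is not due to memory. Table 1.1 summarizes the comparison.

| Assumption on the convex $f$ | Known, without momentum | This paper, memoryless | Known, with memory |
|---|---|---|---|
| Lipschitz Hessian | $k^{-2}$ | $k^{-5/2}$ | $k^{-7/2}$ |
| Lipschitz third derivative, using gradients and Hessians | $k^{-3}$ | $k^{-4}$ | $k^{-5}$ |
| Lipschitz $p$-th derivative, using order $p$ | $k^{-p}$ | $k^{-(3p-1)/2}$ | $k^{-(3p+1)/2}$ |
| Quasi-self-concordant (iterations) | $MD$ | $(MR)^{2/3}$ | $(MR)^{2/3}$ |

*Table 1.1: Global rates and iteration counts, ignoring logarithmic factors.*

In the first three rows, memory is therefore worth at most one power of $k$. In the last row, we match the best bound known with memory. Our rate equals Nesterov's $k^{-(p+1)}$ for $p=3$ and improves on it for $p\ge4$.

The idea is to build the Taylor model not at $x_k$ but far along the steepest descent ray, and to use it only for a short correction. The corrected point approximates a proximal point, so two budgets are at work. Long steps use up the optimality gap, and changes of direction use up the *square* of the gradient norm. Over $m$ iterations in which the gradient norm is not halved, a typical step thus has length $O(R/m)$ and turns by an angle $O(m^{-1/2})$. The ray then misses its target by only $O(R/m^{3/2})$. The model must be reliable over that distance, rather than over the whole step.

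Several ingredients are classical. The proximal inequalities go back to Rockafellar (1976), relative error tests to Solodov and Svaiter (1999), and bisection on the proximal parameter to Monteiro and Svaiter (2013). An explicit predictor followed by Newton corrections is standard for stiff differential equations (Hairer and Wanner, 1996). Reusing one Hessian on a region where it is stable follows Karimireddy, Stich and Jaggi (2018), Carmon et al. (2020) and Nesterov (2021b). What we believe to be new is an error test relative to the length of the correction, together with the two-budget argument that turns it into faster rates without memory.

The mechanism also differs from the acceleration of gradient descent by predetermined steplengths (Altschuler and Parrilo, 2025, with lower bounds in Ma and Chen, 2026). Such schedules need an iteration counter and are not monotone.

Section 2 describes the algorithm and Section 3 analyzes it for a generic correction. Section 4 constructs the corrections and derives the rates. Section 5 contains the sharpness example, and Section 6 concludes.

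## 2 A linesearch algorithm without memory

Norms are Euclidean, or induced by the Euclidean norm. We write $g_k=g(x_k)$ and assume the following throughout.

**AS0:** $f$ is convex and twice continuously differentiable on $\mathbf R^n$, and has a minimizer $x_*$. We set $R=\|x_0-x_*\|$.

Consider an iterate $x_k$ with $g_k\ne0$. For a steplength $h>0$, define
$$y(h)=x_k-hg_k,\qquad F_h(w)=w-x_k+h\,g(w). \tag{2.1}$$
The map $F_h$ is the gradient of the strongly convex function $hf(w)+\frac12\|w-x_k\|^2$. Its unique zero $z(h)$ is the proximal point of $x_k$. The *predictor* $y(h)$ misses it by
$$\delta(h)=\|z(h)-y(h)\|=h\,\|g_k-g(z(h))\|. \tag{2.2}$$
The algorithm computes neither $z(h)$ nor $\delta(h)$.

A *corrector* is a procedure that starts from $y(h)$ and returns an approximate zero $w(h)$ of $F_h$. The simplest one takes a few Newton steps, the first of which leads to
$$y(h)-\big[H(y(h))+h^{-1}I\big]^{-1}\big[g(y(h))-g_k\big].$$
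A *trial* at $h$ consists of running the corrector. The trial *succeeds* if
$$\|F_h(w(h))\|\le\eta_k\min\big[\,\|w(h)-y(h)\|,\ \|w(h)-x_k\|\,\big],\qquad \eta_k=\frac1{200+\big|\ln\|g_k\|\big|}, \tag{2.3}$$
and *fails* otherwise. The usual inexact proximal tests involve only the second term in the minimum. The first term is what makes the gradient norm decrease. The logarithm in $\eta_k$ serves only to keep the iterates within distance $2R$ of $x_*$.

> **Linesearch algorithm without memory**
>
> **Step 0:** A point $x_0$ and a corrector are given. Set $k=0$.
>
> **Step 1:** Compute $g_k$, and stop if $g_k=0$.
>
> **Step 2:** Make a trial at $h=1/\|g_k\|$. If it succeeds, double $h$ until a trial fails. If it fails, halve $h$ until a trial succeeds. This gives a successful value $a$ and a failed value $b=2a$.
>
> **Step 3:** While $(b-a)\|g_k\|>\|w(a)-y(a)\|$, make a trial at $\frac12(a+b)$. Replace $a$ by this value if the trial succeeds, and replace $b$ by it otherwise.
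>
> **Step 4:** Set $h_k=a$ and $x_{k+1}=w(a)$. Discard all other information, increase $k$ by one and return to Step 1.
>
> **Early exit:** If a successful trial in Step 2 or 3 satisfies $\|g(w(h))\|\le\frac12\|g_k\|$, set $a=h$ and go to Step 4 at once.
>
> **End of algorithm**

The linesearch uses no values of $f$, and the successful steplengths need not form an interval. We write
$$s_k=x_{k+1}-y(h_k)$$
for the accepted correction. If the algorithm stops, we regard its last iterate as repeated forever.

The analysis needs a single property of the corrector.

**AS1:** There is a nonincreasing function $r:(0,\infty)\to(0,\infty)$ such that, at every iteration and for every $h>0$,
$$\delta(h)\le r(h)\quad\Longrightarrow\quad\|F_h(w(h))\|\le\tfrac12\eta_k\,\delta(h). \tag{2.4}$$

We call $r$ the *reach* of the corrector. The algorithm does not need to know it.

## 3 Convergence theory

We first establish what a successful trial achieves, and then what the linesearch guarantees. The two together give a bound on the number of iterations needed to halve the gradient norm.

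### 3.1 Successful trials

We begin with three properties of the proximal point.

**Lemma 3.1** *For all $h,h'>0$ and all $w$,*
$$\|w-z(h)\|\le\|F_h(w)\|,\qquad\|g(z(h))\|\le\|g_k\|,\qquad|\delta(h')-\delta(h)|\le2|h'-h|\,\|g_k\|. \tag{3.1}$$

**Proof.** Since $g$ is monotone, $\langle F_h(w),w-z(h)\rangle\ge\|w-z(h)\|^2$, which gives the first inequality. Monotonicity also gives
$$0\le\langle g_k-g(z(h)),\,x_k-z(h)\rangle=h\,\langle g_k-g(z(h)),\,g(z(h))\rangle,$$
and the second follows. Finally, $F_{h'}(z(h))=(h'-h)\,g(z(h))$. The first two inequalities therefore imply $\|z(h')-z(h)\|\le|h'-h|\,\|g_k\|$. The point $y(h)$ obeys the same bound, which proves the third. □

The next lemma provides the two budgets mentioned in the introduction.

**Lemma 3.2** *Suppose that the trial at $h$ succeeds. Let $w=w(h)$, $s=w-y(h)$ and $\rho=1-\|g(w)\|^2/\|g_k\|^2$. Then*
$$\|g(w)\|^2\le\|g_k\|^2-\frac3{16}\,\frac{\|s\|^2}{h^2}, \tag{3.2}$$
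$$f(w)\le f(x_k)-\frac45\,h\,\|g(w)\|^2, \tag{3.3}$$
$$(1-36\eta_k^2\rho)\,\|w-x_*\|^2\le\|x_k-x_*\|^2. \tag{3.4}$$

**Proof.** Let $F=F_h(w)$, $u=g(w)-g_k$ and $v=x_k-w$. By (2.1),
$$F=s+hu=h\,g(w)-v.$$
Since $\eta_k\le\frac14$, the test (2.3) gives $\|F\|\le\frac14\|s\|$ and $\|F\|\le\frac14\|v\|$. Hence
$$h\|u\|\ge\tfrac34\|s\|,\qquad\|F\|\le\tfrac13h\|u\|,\qquad h\|g(w)\|\le\tfrac54\|v\|. \tag{3.5}$$

Monotonicity of $g$ gives $0\le\langle u,w-x_k\rangle=\langle u,F\rangle-h\langle u,g(w)\rangle$, and so $\langle u,g(w)\rangle\le\frac13\|u\|^2$. Therefore
$$\|g_k\|^2=\|g(w)\|^2-2\langle u,g(w)\rangle+\|u\|^2\ge\|g(w)\|^2+\tfrac13\|u\|^2,$$
and (3.2) follows from the first part of (3.5).

Next,
$$2h\langle g(w),v\rangle=h^2\|g(w)\|^2+\|v\|^2-\|F\|^2\ge h^2\|g(w)\|^2+\tfrac{15}{16}\|v\|^2\ge\tfrac85h^2\|g(w)\|^2.$$
Convexity gives $f(x_k)-f(w)\ge\langle g(w),v\rangle$, which proves (3.3).

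For (3.4), we first show that $\|F\|\le6\eta_k\sqrt\rho\,\|v\|$. If $\|g(w)\|<\frac12\|g_k\|$, then $\rho>\frac34$ and this follows from (2.3). Otherwise (3.2) and (3.5) give
$$\|s\|^2\le\tfrac{16}3\rho h^2\|g_k\|^2\le\tfrac{64}3\rho h^2\|g(w)\|^2\le\tfrac{100}3\rho\|v\|^2,$$
and it again follows from (2.3). Since $\langle g(w),w-x_*\rangle\ge0$, we obtain
$$\begin{aligned}\|x_k-x_*\|^2&=\|w-x_*\|^2+\|v\|^2+2\langle h\,g(w)-F,\,w-x_*\rangle\\&\ge\|w-x_*\|^2+\|v\|^2-12\eta_k\sqrt\rho\,\|v\|\,\|w-x_*\|.\end{aligned}$$
Minimizing the right-hand side over $\|v\|$ gives (3.4). □

In particular, neither $f(x_k)$ nor $\|g_k\|$ ever increases. The iterates also remain bounded.

**Lemma 3.3** *Every iterate satisfies $\|x_k-x_*\|\le2R$, and hence*
$$f(x_k)-f(x_*)\le2R\,\|g_k\|. \tag{3.6}$$

**Proof.** Let $t_i=\ln\|g_i\|$, which is nonincreasing, and let $\tau_i=\min[\frac12,\,t_i-t_{i+1}]$. The value of $\rho$ at iteration $i$ is
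$$\rho_i=1-e^{-2(t_i-t_{i+1})}\le2\tau_i.$$
The intervals $[t_i-\tau_i,t_i]$ have disjoint interiors, and $\eta_i\le1/(199+|t|)$ for every $t$ in the $i$-th interval. Thus
$$\sum_i36\eta_i^2\rho_i\le72\int_{-\infty}^{\infty}\frac{dt}{(199+|t|)^2}=\frac{144}{199}<\frac34.$$
It follows that $\prod_{i<k}(1-36\eta_i^2\rho_i)\ge\frac14$, and (3.4) gives the first claim. Convexity gives (3.6). □

### 3.2 The linesearch

We now verify that the linesearch is finite, and that it only stops when the correction is not too small or the gradient norm has been halved. Given $\epsilon>0$, define
$$\bar\ell=\max[1,20R],\qquad L=\max_{\|x-x_*\|\le2R+\bar\ell}\|H(x)\|,\qquad\underline\ell=\min\Big[1,\ \frac\epsilon{2L},\ r(\bar\ell/\epsilon)\Big].$$
These quantities enter the cost of an iteration, through their logarithms, but not the number of iterations.

**Lemma 3.4** *Assume AS0 and AS1, and suppose that $\|g_k\|\ge\epsilon$. Then iteration $k$ makes at most $5+2\log_2(\bar\ell/\underline\ell)$ trials, all with $h\|g_k\|\le\bar\ell$. Unless it ends by the early exit,*
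$$\|s_k\|\ge\tfrac14\min\big[\,r(2h_k),\ \tfrac12h_k\|g_k\|\,\big]. \tag{3.7}$$

**Proof.** We first show that
$$\text{the trial at }h\text{ fails}\quad\Longrightarrow\quad\delta(h)>\min\big[\,r(h),\ \tfrac12h\|g_k\|\,\big]. \tag{3.8}$$
Suppose that $\delta=\delta(h)$ does not exceed this minimum. Then (2.4) and (3.1) give
$$\|w(h)-z(h)\|\le\|F_h(w(h))\|\le\tfrac12\eta_k\delta\le\tfrac12\delta.$$
Moreover, $\|z(h)-y(h)\|=\delta$ and $\|z(h)-x_k\|\ge h\|g_k\|-\delta\ge\delta$. Both terms in the minimum in (2.3) are therefore at least $\frac12\delta$, and the trial succeeds. This proves (3.8).

Write $\ell=h\|g_k\|$. Consider a successful trial that does not trigger the early exit. By (3.3) and (3.6), it satisfies $\frac15h\|g_k\|^2<2R\|g_k\|$, that is, $\ell<10R$. The first trial has $\ell=1$, so every trial has $\ell\le\bar\ell$. Consequently $r(h)\ge\underline\ell$ at every trial.

If $\ell\le\underline\ell$, then $hL\le\frac12$. By (2.2) and (3.1),
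$$\delta(h)\le hL\,\|x_k-z(h)\|\le hL\,\ell\le\tfrac12\ell,$$
so the trial succeeds by (3.8). Every failed trial thus has $\ell>\underline\ell$, and Step 2 makes at most $2+\log_2(\bar\ell/\underline\ell)$ trials.

Throughout Step 3, $a$ is successful, $b$ is failed, and $a<b\le2a$. Let $s=w(a)-y(a)$. By (3.1) and (2.3), $\delta(a)\le\frac54\|s\|$, and so $\delta(b)\le\frac54\|s\|+2(b-a)\|g_k\|$. Combining this with (3.8), we obtain
$$\max\big[\,\|s\|,\ (b-a)\|g_k\|\,\big]>\tfrac14\min\big[\,r(b),\ \tfrac12b\|g_k\|\,\big]\ge\tfrac18\underline\ell. \tag{3.9}$$
While Step 3 continues, the maximum in (3.9) is its second term. That term is initially at most $\frac12\bar\ell$ and is halved by each trial. Hence Step 3 makes at most $3+\log_2(\bar\ell/\underline\ell)$ trials. When Step 3 ends normally, the maximum is $\|s\|=\|s_k\|$. Then (3.7) follows, because $h_k<b\le2h_k$ and $r$ is nonincreasing. □

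As $\epsilon$ is arbitrary, the algorithm is well defined.

### 3.3 Halving the gradient

The following theorem is the core of the paper.

**Theorem 3.5** *Assume AS0 and AS1. Suppose that $\|g_k\|\le G$ for some $G>0$, and let $m\ge2048$ be an integer such that*
$$r\Big(\frac{40R}{mG}\Big)\ge\frac{230R}{m^{3/2}}. \tag{3.10}$$
*Then $\|g_{k+m}\|\le\frac12G$.*

**Proof.** Suppose that $\|g_{k+m}\|>\frac12G$. Then $\frac12G<\|g_i\|\le G$ for $k\le i\le k+m$, and none of the iterations $k,\dots,k+m-1$ ends by the early exit. Summing (3.3) and (3.2) over these iterations, and using (3.6), we find that
$$\sum_i h_i<\frac{10R}G\qquad\text{and}\qquad\sum_i\frac{\|s_i\|^2}{h_i^2}<4G^2.$$
Hence one of these iterations satisfies
$$\frac{h_iG}{10R}+\frac{\|s_i\|^2}{4G^2h_i^2}<\frac2m.$$
For this $i$,
$$h_i<\frac{20R}{mG},\qquad\frac{\|s_i\|}{h_i}<G\sqrt{\frac8m},\qquad\text{and so}\qquad\|s_i\|<\frac{57R}{m^{3/2}}. \tag{3.11}$$

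We compare this with (3.7). If the minimum there is its second term, then $\|s_i\|/h_i>G/16$, and (3.11) implies that $m<2048$. If it is the first term, then
$$r\Big(\frac{40R}{mG}\Big)\le r(2h_i)\le4\|s_i\|<\frac{228R}{m^{3/2}},$$
contrary to (3.10). Both cases are impossible. □

## 4 Correctors and global rates

We consider two kinds of smoothness, each with a constant $M>0$.

**AS2($q$):** $q=p-1+\nu$, where $p\ge2$ is an integer and $\nu\in(0,1]$. The function $f$ is $p$ times differentiable, and $\|\nabla^pf(x)-\nabla^pf(y)\|\le M\|x-y\|^\nu$ for all $x,y$.

**AS3:** $f$ is three times continuously differentiable and $M$-quasi-self-concordant, that is, $|\nabla^3f(x)[u,v,v]|\le M\|u\|\,\langle v,H(x)v\rangle$ for all $x,u,v$.

For an integer $p$, AS2($p$) says that the $p$-th derivative is Lipschitz continuous.

### 4.1 A corrector that uses one Hessian

Write $y=y(h)$, and let
$$B=I+hH(y),\qquad\beta=\|B\|,\qquad\lambda_j=4^{-j}\beta,\qquad J=\lceil\log_2(10\beta/\eta_k)\rceil.$$
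The *one-Hessian corrector* sets $s^0=0$, solves
$$(B+\lambda_jI)\,s^{j+1}=Bs^j-F_h(y+s^j)\qquad(j=0,\dots,J-1), \tag{4.1}$$
and returns $w(h)=y+s^J$. One spectral decomposition of $B$ serves for all these systems. The decreasing shifts $\lambda_j$ keep the inner iterates near $y$, without any knowledge of the region in which $B$ is reliable.

**Lemma 4.1** *Suppose that $\varrho$ is positive and nonincreasing and that, for all $y$ and all $h>0$,*
$$\pm h\,[H(y+s)-H(y)]\preceq\tfrac14\,[I+hH(y)]\qquad\text{whenever }\|s\|\le\varrho(h). \tag{4.2}$$
*Then the one-Hessian corrector satisfies AS1 with $r=\varrho/3$.*

**Proof.** Let $d=z(h)-y$ and $e^j=s^j-d$, and suppose that $\delta=\|d\|\le\varrho(h)/3$. For a positive definite matrix $A$, write $\|u\|_A^2=\langle u,Au\rangle$. We prove by induction that
$$\|s^j\|\le3\delta\qquad\text{and}\qquad\|e^j\|_B\le4\sqrt{\lambda_j}\,\delta. \tag{4.3}$$
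This holds for $j=0$, since $\|d\|_B\le\sqrt\beta\,\delta$.

Suppose that it holds for $j$. The segment from $d$ to $s^j$ lies in the ball of radius $\varrho(h)$ centred at the origin. Hence $F_h(y+s^j)=\bar Be^j$, where
$$\bar B=\int_0^1\big[I+hH(y+d+te^j)\big]\,dt\qquad\text{satisfies}\qquad\pm(B-\bar B)\preceq\tfrac14B.$$
With $A=B+\lambda_jI$, equation (4.1) becomes $Ae^{j+1}=(B-\bar B)e^j-\lambda_jd$. Since $A\succeq B$ and $A\succeq\lambda_jI$,
$$\|e^{j+1}\|_A\le\|(B-\bar B)e^j\|_{B^{-1}}+\sqrt{\lambda_j}\,\delta\le\tfrac14\|e^j\|_B+\sqrt{\lambda_j}\,\delta\le2\sqrt{\lambda_j}\,\delta.$$
This gives both $\|e^{j+1}\|\le2\delta$ and $\|e^{j+1}\|_B\le4\sqrt{\lambda_{j+1}}\,\delta$, which completes the induction.

Finally, with $\bar B$ defined as above for $j=J$,
$$\|F_h(w(h))\|=\|\bar Be^J\|\le\tfrac54\sqrt\beta\,\|e^J\|_B\le5\beta\,2^{-J}\delta\le\tfrac12\eta_k\delta.\qquad\square$$

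It remains to find $\varrho$. The use of convexity to control the third derivative in the next proof is due to Nesterov (2021a).

**Lemma 4.2** *Assume AS0. The one-Hessian corrector satisfies AS1 with*

- *$r(h)=(180Mh)^{-1/(q-1)}$, under AS2($q$) with $1<q\le3$;*
- *$r(h)=1/(15M)$, under AS3.*

**Proof.** If $q\le2$, then $\|H(y+s)-H(y)\|\le M\|s\|^{q-1}$, and (4.2) holds when $4Mh\|s\|^{q-1}\le1$.

If $2<q\le3$, then $H(y+s)=H(y)+\nabla^3f(y)[s]+E(s)$, where $\|E(s)\|\le M\|s\|^{q-1}$. Since $H(y\mp4s)\succeq0$, we have
$$\pm\nabla^3f(y)[s]\preceq\tfrac14H(y)+4M\|s\|^{q-1}I.$$
Therefore
$$\pm[H(y+s)-H(y)]\preceq\tfrac14H(y)+5M\|s\|^{q-1}I,$$
and (4.2) holds when $20Mh\|s\|^{q-1}\le1$. In both cases we may take $\varrho(h)=(20Mh)^{-1/(q-1)}$. The first claim follows from Lemma 4.1, because $3^{q-1}\le9$.

Under AS3, Gronwall's inequality applied to $t\mapsto\langle v,H(y+ts)v\rangle$ gives
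$$e^{-M\|s\|}H(y)\preceq H(y+s)\preceq e^{M\|s\|}H(y).$$
Hence (4.2) holds with $\varrho=1/(5M)$. □

### 4.2 A corrector of order $p$

Assume AS2($p$) for an integer $p\ge2$, and let $T_v$ be the Taylor polynomial of degree $p$ of $f$ at $v$. Define $m_v=T_v$ if $p=2$, and
$$m_v(w)=T_v(w)+\frac{M}{(p+1)(p-1)!}\,\|w-v\|^{p+1}\qquad\text{if }p\ge3.$$
The model $m_v$ is convex. This is clear for $p=2$. For $p\ge3$ it is an observation of Nesterov (2021a): the matrix $\nabla^2T_v(w)$ differs from $H(w)\succeq0$ by at most $M\|w-v\|^{p-1}/(p-1)!$ in norm, and the added term compensates for this. Taylor's theorem also gives, in both cases,
$$\|\nabla m_v(w)-g(w)\|\le M\|w-v\|^p. \tag{4.4}$$

The *Taylor corrector* sets $w^0=y(h)$ and $J=2+\lceil\log_2(1/\eta_k)\rceil$, computes
$$w^{j+1}=\arg\min_w\Big[h\,m_{w^j}(w)+\tfrac12\|w-x_k\|^2\Big]\qquad(j=0,\dots,J-1),$$
and returns $w(h)=w^J$. For $p=2$ this is plain Newton's method for $F_h(w)=0$, and $M$ is not needed. For $p\ge3$ an upper bound $M$ on the Lipschitz constant must be known.

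**Lemma 4.3** *Under AS0 and AS2($p$), the Taylor corrector satisfies AS1 with $r(h)=(2^pMh)^{-1/(p-1)}$.*

**Proof.** Let $z=z(h)$ and $\delta=\delta(h)\le r(h)$, so that $hM(2\delta)^{p-1}\le\frac12$. The map $w\mapsto w-x_k+h\nabla m_{w^j}(w)$ is strongly monotone with modulus one and vanishes at $w^{j+1}$. By (4.4), its norm at $z$ is at most $hM\|z-w^j\|^p$. Hence
$$\|w^{j+1}-z\|\le hM\|w^j-z\|^p,$$
and induction gives $\|w^j-z\|\le2^{-j}\delta$. It follows that $\|w^J-w^{J-1}\|\le3\cdot2^{-J}\delta\le2\delta$. Using (4.4) once more,
$$\|F_h(w^J)\|\le hM\|w^J-w^{J-1}\|^p\le\tfrac32\,2^{-J}\delta\le\tfrac12\eta_k\delta.\qquad\square$$

### 4.3 Global rates

We can now state our main result.

**Theorem 4.4** *Assume AS0 and let $0<\epsilon<\|g_0\|$. Set $\Lambda=\lceil\log_2(\|g_0\|/\epsilon)\rceil$. Then*
$$\|g_k\|\le\epsilon\qquad\text{and}\qquad f(x_k)-f(x_*)\le2R\epsilon$$
*for all $k\ge N$, where $N$ is as follows.*

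*(i) Suppose that AS2($q$) holds, and that either $1<q\le3$ and the one-Hessian corrector is used, or $q$ is an integer and the Taylor corrector of order $q$ is used. Then, for a constant $c_q$ that depends only on $q$,*
$$N=c_q\Big(\frac{MR^q}\epsilon\Big)^{2/(3q-1)}+2048\,\Lambda.$$
*In particular, $\|g_k\|$ and $f(x_k)-f(x_*)$ are both $O(k^{-(3q-1)/2})$.*

*(ii) Suppose that AS3 holds and the one-Hessian corrector is used. Then*
$$N=\big[2048+(3450MR)^{2/3}\big]\,\Lambda.$$

**Proof.** In case (i), Lemmas 4.2 and 4.3 give $r(h)=(Kh)^{-1/(q-1)}$, with $K=180M$ or $K=2^qM$. Condition (3.10) then reads
$$m^{(3q-1)/2}\ge40\cdot230^{q-1}\,\frac{KR^q}G.$$
By Theorem 3.5, the bound $G$ on the gradient norm is halved within
$$2048+\big(40\cdot230^{q-1}KR^q/G\big)^{2/(3q-1)}$$
iterations. We apply this with $G=2^j\epsilon$ for $j=\Lambda,\Lambda-1,\dots,1$ and sum the resulting geometric series.

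In case (ii), $r=1/(15M)$, and (3.10) reads $m^{3/2}\ge3450MR$. We again apply Theorem 3.5 $\Lambda$ times.

In both cases the gradient norm never increases afterwards, and (3.6) bounds the optimality gap. □

We add two comments.

The first concerns cost. In every case of the theorem, $r$ is a power of $h$ or a constant. Lemma 3.4 thus shows that, until $\|g_k\|\le\epsilon$, each iteration makes $O(\log(1/\epsilon))$ trials. A trial with the one-Hessian corrector costs one Hessian and $O(\log(1/\epsilon))$ gradients, because $\beta\le1+L\bar\ell/\epsilon$. A trial with the Taylor corrector costs $O(\log\log(1/\epsilon))$ Taylor models. For fixed $q$, the problem constants $M$, $R$ and $L$ enter these counts only through their logarithms. The exponents in Theorem 4.4 therefore also hold for evaluations, up to logarithmic factors. Under AS3 alone, $L$ can be exponentially large, but it has a moderate global bound for the logistic and softmax losses.

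The second concerns adaptivity. With the one-Hessian corrector, the algorithm uses none of $q$, $M$, $R$ or $\epsilon$. A single run therefore satisfies every bound of Theorem 4.4 for that corrector whose assumption holds. In particular, it attains the exponent $2/3$ in (ii) without knowing any constant. Carmon et al. (2020) proved this exponent optimal for methods that access $f$ through balls of a fixed radius.

## 5 The exponent $5/2$ is exact for Newton corrections

We finally show that the analysis cannot be improved for the Taylor corrector of order two. The example applies to every choice of steplengths that pass the test (2.3), so a better linesearch would not help.

**Theorem 5.1** *For every $N\ge1$, there are a convex function on $\mathbf R^{6N}$ with $1$-Lipschitz Hessian and a point $x_0$, at distance $R$ from the set of minimizers, with the following property. After any $N$ iterations, each of which accepts a successful trial of the Taylor corrector of order two,*
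$$\|g_N\|\ge10^{-4}R^2N^{-5/2}\qquad\text{and}\qquad f(x_N)-\min f\ge10^{-4}R^3N^{-5/2}.$$

**Proof.** Define $\psi$ by
$$\psi(t)=0\quad(t\le0),\qquad\psi''(t)=\max\big[0,\ \tfrac12-|t-\tfrac12|\big].$$
Then $\psi(t)=\frac14(t-\frac12)$ for $t\ge1$. Let $n=6N$, $f(x)=\sum_{j=1}^n\psi([x]_j)$ and $x_0=(1,2,\dots,n)$. The Hessian is diagonal and $1$-Lipschitz. Moreover, $\min f=0$, $R\le n^{3/2}$ and $\|g_0\|^2=n/16$.

Set $S_k=\frac14\sum_{i<k}h_i$. Newton's method for $F_h$ acts on each component separately. If $[x_k]_j\ge1$ and $[y(h_k)]_j\ge1$, then the $j$-th component of $F_{h_k}(y(h_k))$ is zero, and the corrector leaves that component unchanged. By induction,
$$[x_k]_j=j-S_k\qquad\text{whenever }j\ge S_k+1. \tag{5.1}$$

Now consider an index $j\le n$ with $S_k+1\le j\le S_{k+1}$. Then $[x_k]_j\ge1$ and $[y(h_k)]_j\le0$, so $\psi''$ vanishes at both values. The $j$-th component of the Newton iterates alternates between these two values. At either of them, the $j$-th component of $F_{h_k}$ has modulus $\frac14h_k$.

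Let $c_k$ be the number of such indices. The test (2.3) gives
$$\tfrac1{16}c_kh_k^2\le\|F_{h_k}(x_{k+1})\|^2\le\tfrac1{16}\|s_k\|^2.$$
Summing and using (3.2), we obtain
$$\sum_{k<N}c_k\le\sum_{k<N}\frac{\|s_k\|^2}{h_k^2}\le\frac{16}3\|g_0\|^2=2N.$$
On the other hand, counting integers in an interval shows that
$$c_k\ge\min[S_{k+1},n]-\min[S_k,n]-2.$$
Hence $\min[S_N,n]\le4N$, and so $S_N\le4N$.

By (5.1), $[x_N]_{4N+i}\ge i$ for $i=1,\dots,2N$. Therefore $\|g_N\|\ge\frac14\sqrt{2N}$ and $f(x_N)\ge\frac12N^2$. Since $R^2\le216N^3$, both bounds follow. □

## 6 Conclusion and perspectives

We have shown that, for convex functions, a suitable linesearch removes much of the short-sightedness of Newton's method. Up to logarithmic factors, remembering past iterations can improve the worst-case rate by at most one power of $k$ when the $p$-th derivative is Lipschitz continuous, for any $p\ge2$. For quasi-self-concordant functions, the best bound known with memory is attained without it.

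Our results have three limitations. First, Theorem 5.1 concerns one family of algorithms, and we do not know whether every memoryless method must lose the remaining power of $k$. Second, the analysis relies on convexity throughout, so it does not cover the nonconvex ripples that also motivated Gould et al. (1998). Third, our constants are not optimized and we report no numerical tests, so the practical value of the algorithm remains to be assessed.
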